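\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,round,comma}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}[2]{D_{\operatorname{KL}}(#1\,\|\,#2)}
\newcommand{\Gn}{\widehat{G}_n}
\newcommand{\gn}{\widehat{g}_n}
\newcommand{\lhat}{\widehat{\lambda}}
\newcommand{\fhat}{\widehat{f}}
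\newcommand{\Shat}{\widehat{S}}

\title{A Short Proof of Consistency for\\ Multiscale Nonparametric Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arbitrary density can be projected onto the Gaussian location mixtures of a given scale, and the support of the resulting mixing measure splits the projection into components. The main theorem of Aragam and Yang (2024) states that these components and their weights are estimated strongly consistently by thresholding and clustering the nonparametric maximum likelihood estimator. We give a short, self-contained proof for the same estimator under the same tuning conditions. One passage to the limit in the likelihood's first-order condition yields both the projection and convergence to it. The portmanteau theorem then locates the clusters, and a single coupling inequality bounds the error. The bound is linear in the Wasserstein error of the mixing measure, where the original bound is logarithmic, and no moment or entropy condition is needed.
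\end{abstract}

\section{Introduction}

A mixture fitted to data is often read as a list of subpopulations, even when the data were not generated by a mixture. For this reading to be meaningful, the fitted components should converge to objects determined by the distribution of the data. \citet{ay2024} give such a guarantee for the nonparametric maximum likelihood estimator \citep[NPMLE,][]{kw1956} of a Gaussian location mixture. Their Theorem~4.4 applies at every scale $\sigma$ and to an arbitrary sampling density $p_0$.

The original proof uses a covering argument in the space of measures, $L^1$ estimates for smoothed mixing measures, and a Fourier deconvolution bound. In this paper we show that all three can be dispensed with.

\subsection{Overview}

Let $\Gn$ be the NPMLE and $G_\sigma$ its population counterpart. The estimator smooths $\Gn$, keeps the set $L_n$ where the result exceeds a threshold, clusters $L_n$ by single linkage, and divides $\Gn$ among the Voronoi cells of the clusters. We prove that:
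\begin{enumerate}
\item $\Gn$ converges to $G_\sigma$ in Wasserstein distance.
\item $L_n$ converges to $\supp(G_\sigma)$ in Hausdorff distance, so each cell eventually contains a fixed neighbourhood in the parameter space of one component of the support.
\item Mass assigned to a wrong cell has therefore travelled a fixed distance, and the Wasserstein distance limits how much mass can do so.
\end{enumerate}

\subsection{Main Ingredients}

For the first step we work with the \emph{first-order condition}, which says that every competing mixture has average likelihood ratio at most one against the NPMLE. Likelihood ratios are nonnegative, so the inequality survives restriction to a compact set, where taking limits is immediate. The tails of $p_0$ never enter, and the limiting inequality has only one solution.

For the other two steps we use an \emph{optimal coupling} of $\Gn$ and $G_\sigma$. The original argument passes from the mixing measures to the mixture densities and then deconvolves. By staying with the mixing measures we have nothing to invert.

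\subsection{Summary of Results and Contributions}

Our contribution is a simpler proof of Theorem~4.4 of \citet{ay2024}, stated below as Theorem~\ref{thm:main}. No result of that paper is assumed. The changes are as follows.
\begin{itemize}
\item Their Appendix~A proves existence of the projection and convergence of the NPMLE by two separate arguments. Here one subsequence argument gives both (Proposition~\ref{prop:proj}). It also covers densities whose Kullback--Leibler divergence from the model is infinite.
\item Their Lemma~C.1 shows that $L_n$ contains the support up to a set of small Lebesgue measure, which gives no information about a component such as a point or a curve in the plane. Our Lemma~\ref{lem:level} is shorter and applies to every support.
\item Their Lemma~C.3 uses a band-limited mollifier, a three-term decomposition and Plancherel's identity to bound the error by $C(-\log w_n)^{-1/2}$, where $w_n=W_1(\Gn,G_\sigma)$. Our Lemma~\ref{lem:bound} integrates one pointwise inequality and obtains $Cw_n$.
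\end{itemize}

\subsection{Related Work}

The theorem and the estimator are due to \citet{ay2024}, who build on the smoothing and thresholding construction of \citet{ay2023}. We are not aware of another proof. We keep their three-step outline and two of their elementary estimates, both proved again here: the bound on the smoothed NPMLE away from the support, and the triangle inequality for the Voronoi cells.

The first-order condition for mixture likelihoods is classical \citep{lindsay1983}. The idea of proving consistency by taking limits in it comes from work on well-specified models by \citet{jewell1982} and \citet{gw1992}. The covering argument that it replaces is in the style of \citet{pfanzagl1988}. Misspecified convex models are treated with empirical process methods by \citet{patilea2001}. The population form of the condition characterizes the reverse information projection \citep{li1999}, even when the divergence is infinite \citep{lardy2024,larsson2025}. Our uniqueness argument is a version of the standard one in that literature; see \citet[Theorem~3.6]{larsson2025}.

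Support estimation by thresholding a density estimate is studied by \citet{cuevas1997}, and the stability of single linkage under metric perturbations by \citet{carlsson2010}. Coupling bounds for mixture densities appear in \citet[Lemma~1]{nguyen2013} and \citet[Lemma~C.4]{ay2024}. Coupling bounds for the masses of separated regions appear in \citet[Lemma~1 and Proposition~1]{nguyen2026}, who obtain sharp rates in well-specified models with a countably discrete mixing measure. Lemma~\ref{lem:bound} combines these two uses of a coupling.

\subsection{Notation}

We write $\dist$ for the infimum of Euclidean distances between two sets, and $A^\rho=\{x:\dist(x,A)<\rho\}$. The Borel probability measures on $\Theta$ are denoted by $\PP(\Theta)$. The Wasserstein distance $W_1(G,H)$ is the infimum of $\E|X-X'|$ over random pairs with $X\sim G$ and $X'\sim H$.

Section~\ref{sec:background} introduces the NPMLE and its limit, and Section~\ref{sec:est} defines the estimator and states the theorem. The two appendices contain the complete proof.

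\section{Background}\label{sec:background}

\paragraph{Assumptions on $p_0$.}
The observations $Y_1,Y_2,\dots$ are i.i.d.\ from a law $P$ with Lebesgue density $p_0$ on $\R^d$. Nothing else is assumed about $p_0$. We write $P_n$ for the empirical measure of $Y_1,\dots,Y_n$. As in \citet{ay2024}, the parameter set $\Theta\subset\R^d$ is nonempty and compact. The scale $\sigma>0$ is arbitrary and fixed, and we mostly omit it from the notation.

\medskip
Beyond basic measure theory and the portmanteau theorem, we use three standard facts.
\begin{itemize}
\item[(F1)] The space $(\PP(\Theta),W_1)$ is compact, convergence in it is weak convergence, and the infimum defining $W_1$ is attained \citep[Chapters~4 and~6]{villani2009}.
\item[(F2)] Almost surely, $P_n\to P$ weakly \citep{varadarajan1958}.
\item[(F3)] A real analytic function on $\R^d$ that is not identically zero vanishes only on a Lebesgue null set \citep{mityagin2020}.
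\end{itemize}

\subsection{Convolutional Gaussian Mixtures}

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I_d)$ density, and put $p_G=\phi_\sigma\ast G$ for $G\in\PP(\Theta)$. Each $p_G$ is positive and real analytic. The map $G\mapsto p_G$ is injective because the Gaussian characteristic function has no zeros. Hence, by (F3),
\begin{equation}\label{eq:ident}
G\neq H\quad\Longrightarrow\quad p_G\neq p_H\quad P\text{-almost everywhere}.
\end{equation}
Since $\phi_\sigma$ is Lipschitz, we also have
\begin{equation}\label{eq:lip}
\|p_G-p_H\|_\infty\le\|\nabla\phi_\sigma\|_\infty\,W_1(G,H).
\end{equation}

\subsection{Nonparametric Maximum Likelihood Estimator}

The NPMLE is any choice of
\[
\Gn\in\operatorname*{arg\,max}_{G\in\PP(\Theta)}\ \int\log p_G\,dP_n .
\]
A maximizer exists by (F1) and \eqref{eq:lip}. Its limit is described by the following result.

\begin{proposition}\label{prop:proj}
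Exactly one $G\in\PP(\Theta)$ satisfies
\begin{equation}\label{eq:foc}
\int\frac{p_H}{p_G}\,dP\le1\qquad\text{for all }H\in\PP(\Theta).
\end{equation}
Denote it by $G_\sigma$. Then
\begin{equation}\label{eq:gain}
\int\log\frac{p_{G_\sigma}}{p_H}\,dP\in(0,\infty]\qquad\text{for all }H\neq G_\sigma,
\end{equation}
and $w_n:=W_1(\Gn,G_\sigma)\to0$ almost surely.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proj}.
\end{proof}

\begin{remark}
\citet{ay2024} define $G_\sigma$ as the minimizer of $\KL{p_0}{p_G}$. We have
\[
\KL{p_0}{p_H}=\KL{p_0}{p_{G_\sigma}}+\int\log\frac{p_{G_\sigma}}{p_H}\,dP .
\]
By \eqref{eq:gain}, our $G_\sigma$ is therefore a minimizer, and it is the only one unless the divergence is infinite for every $G$. In that case, which occurs for a Cauchy density, the divergence does not single out a target but \eqref{eq:foc} still does.
\end{remark}

\section{Estimation of Latent Structures}\label{sec:est}

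\subsection{Components of the Projection}

Let $S_1,\dots,S_N$ be the connected components of $S=\supp(G_\sigma)$, where $N<\infty$ (see Remark~\ref{rem:finite}). The targets of estimation are
\begin{equation}\label{eq:targets}
\lambda_k=G_\sigma(S_k),\qquad f_k=\phi_\sigma\ast G_\sigma(\,\cdot\mid S_k).
\end{equation}
Each $S_k$ is a nonempty relatively open subset of the support, so $\lambda_k>0$. The next definition describes both these components and the output of single linkage.

\begin{definition}
Let $A\subset\R^d$ be bounded and $h>0$. Two points of $A$ are in the same \emph{$h$-cluster} if a finite sequence of points of $A$, with steps of length at most $h$, leads from one to the other.
\end{definition}

The partitions into $h$-clusters are nested as $h$ varies, and they are the levels of the single-linkage dendrogram of $A$. Points in different $h$-clusters are more than $h$ apart. Thus the $h$-clusters are finite in number and relatively open and closed, and every connected subset of $A$ lies in one of them. In particular, the $h$-clusters of the compact set $S$ are compact and have mutual distances greater than $h$. They are exactly $S_1,\dots,S_N$ when $h<\min_{j\neq k}\dist(S_j,S_k)$.

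\begin{remark}\label{rem:finite}
Finiteness of $N$ is implicit in \citet{ay2024}: their clustering stops at $N$ groups, and their proof uses a positive minimum distance between components. Without it the targets need not be defined. For example, if $p_0=p_G$ with $G$ the Cantor measure, then $G_\sigma=G$ by \eqref{eq:foc}, and every component has mass zero. The last sentence of Theorem~\ref{thm:main} gives a statement that also covers such supports.
\end{remark}

\subsection{Estimating the Components}

We now recall the estimator of \citet[Section~4.2]{ay2024}. Given $\delta_n,t_n>0$, smooth $\Gn$ with a box kernel and threshold the result:
\[
\gn(x)=(2\delta_n)^{-d}\,\Gn\big(x+[-\delta_n,\delta_n]^d\big),\qquad L_n=\{x\in\R^d:\gn(x)>t_n\}.
\]
Merge the connected pieces of $L_n$ by single linkage until $N$ groups $\Shat_1,\dots,\Shat_N$ remain. That is, cut the dendrogram of $L_n$ at a height with $N$ clusters; by nesting, all such heights give the same groups. Then set
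\begin{equation}\label{eq:est}
\begin{gathered}
E_k=\{x\in\Theta:\dist(x,\Shat_k)\le\dist(x,\Shat_j)\text{ for all }j\},\\
\lhat_{n,k}=\Gn(E_k),\qquad \fhat_{n,k}=\phi_\sigma\ast\Gn(\,\cdot\mid E_k).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Let $p_0$ be an arbitrary density and $\sigma>0$. Let $\delta_n,t_n$ be positive, possibly random, and suppose that almost surely
\begin{equation}\label{eq:tuning}
\delta_n\to0,\qquad t_n\to0,\qquad t_n\ge2^{-d}\delta_n^{-(d+1)}d^{-1/2}\,w_n\quad\text{for all large }n.
\end{equation}
Then almost surely the estimators \eqref{eq:est} are well defined for all large $n$ and, with the clusters suitably labelled, satisfy
\[
\max_k\Big[\,|\lhat_{n,k}-\lambda_k|\vee\|\fhat_{n,k}-f_k\|_1\Big]\le Cw_n\longrightarrow0 .
\]
The constant $C$ depends only on $\sigma$, $\min_k\lambda_k$ and $\min_{j\neq k}\dist(S_j,S_k)$. However many components $S$ has, the same conclusion holds if $S_1,\dots,S_N$ are taken to be its $h$-clusters for any fixed $h>0$.
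\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
For a measurable choice of $\Gn$, deterministic sequences that decay slowly enough satisfy \eqref{eq:tuning}. Indeed, since $w_n\to0$ almost surely, there are $n_1<n_2<\cdots$ with $\mathbb P(\sup_{n\ge n_j}w_n>1/j)\le2^{-j}$. Put $a_n=1/j$ for $n_j\le n<n_{j+1}$. By the Borel--Cantelli lemma, almost surely $w_n\le a_n$ for all large $n$. Hence any $\delta_n,t_n\to0$ with $\delta_n,t_n\ge a_n^{1/(d+2)}$ will do. The sequence $a_n$ may depend on $p_0$.
\end{remark}

\section{Discussion}

Sampling enters the proof only through the weak convergence $P_n\to P$, so a single event of probability one gives $w_n\to0$ for all scales and all choices of maximizer. The likelihood enters only through Proposition~\ref{prop:proj}. Appendix~\ref{app:main} therefore applies to any estimator of a mixing measure that is consistent in $W_1$, and transfers its rate to the components. As in the original theorem, the procedure is given $N$, and the tuning condition involves the unknown error $w_n$. We do not address the choice of these quantities from data.

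\begin{thebibliography}{99}
\small

\bibitem[Aragam and Yang(2023)]{ay2023}
B.~Aragam and R.~Yang. Uniform consistency in nonparametric mixture models. \emph{Ann. Statist.}, 51(1):362--390, 2023.

\bibitem[Aragam and Yang(2024)]{ay2024}
B.~Aragam and R.~Yang. Model-free estimation of latent structure via multiscale nonparametric maximum likelihood. arXiv:2410.22248, 2024.

\bibitem[Carlsson and M\'emoli(2010)]{carlsson2010}
G.~Carlsson and F.~M\'emoli. Characterization, stability and convergence of hierarchical clustering methods. \emph{J. Mach. Learn. Res.}, 11:1425--1470, 2010.

\bibitem[Cuevas and Fraiman(1997)]{cuevas1997}
A.~Cuevas and R.~Fraiman. A plug-in approach to support estimation. \emph{Ann. Statist.}, 25(6):2300--2312, 1997.

\bibitem[Groeneboom and Wellner(1992)]{gw1992}
P.~Groeneboom and J.~A. Wellner. \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, 1992.

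\bibitem[Jewell(1982)]{jewell1982}
N.~P. Jewell. Mixtures of exponential distributions. \emph{Ann. Statist.}, 10(2):479--484, 1982.

\bibitem[Kiefer and Wolfowitz(1956)]{kw1956}
J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.}, 27(4):887--906, 1956.

\bibitem[Lardy et~al.(2024)]{lardy2024}
T.~Lardy, P.~Gr\"unwald, and P.~Harremo\"es. Reverse information projections and optimal e-statistics. arXiv:2306.16646, 2024.

\bibitem[Larsson et~al.(2025)]{larsson2025}
M.~Larsson, A.~Ramdas, and J.~Ruf. The numeraire e-variable and reverse information projection. arXiv:2402.18810, version of February 2025.

\bibitem[Li(1999)]{li1999}
J.~Q. Li. \emph{Estimation of Mixture Models}. PhD thesis, Yale University, 1999.

\bibitem[Lindsay(1983)]{lindsay1983}
B.~G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.}, 11(1):86--94, 1983.

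\bibitem[Mityagin(2020)]{mityagin2020}
B.~S. Mityagin. The zero set of a real analytic function. \emph{Math. Notes}, 107:529--530, 2020.

\bibitem[Nguyen et~al.(2026)]{nguyen2026}
T.~Nguyen, D.~Le, N.~Bariletto, and N.~Ho. Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478, 2026.

\bibitem[Nguyen(2013)]{nguyen2013}
X.~Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.}, 41(1):370--400, 2013.

\bibitem[Patilea(2001)]{patilea2001}
V.~Patilea. Convex models, MLE and misspecification. \emph{Ann. Statist.}, 29(1):94--123, 2001.

\bibitem[Pfanzagl(1988)]{pfanzagl1988}
J.~Pfanzagl. Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. \emph{J. Statist. Plann. Inference}, 19(2):137--158, 1988.

\bibitem[Varadarajan(1958)]{varadarajan1958}
V.~S. Varadarajan. On the convergence of sample probability distributions. \emph{Sankhy\=a}, 19:23--26, 1958.

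\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:proj}}\label{app:proj}

\paragraph{Uniqueness.}
Suppose that $G$ satisfies \eqref{eq:foc} and $H\neq G$. By \eqref{eq:ident} and the inequality $\log u>1-1/u$ for positive $u\neq1$,
\[
\int\log\frac{p_G}{p_H}\,dP>\int\Big(1-\frac{p_H}{p_G}\Big)\,dP\ge0,
\]
where the left side may be $+\infty$. This is \eqref{eq:gain}. If $H$ also satisfied \eqref{eq:foc}, exchanging $G$ and $H$ would show that the left side is negative. So \eqref{eq:foc} has at most one solution.

\paragraph{Existence and convergence.}
For any $H\in\PP(\Theta)$, the log-likelihood of $(1-u)\Gn+uH$, $u\in[0,1]$, is largest at $u=0$. Its derivative there is nonpositive, which reads
\begin{equation}\label{eq:focn}
\int\frac{p_H}{p_{\Gn}}\,dP_n\le1 .
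\end{equation}
By (F2) we may fix a sample sequence with $P_n\to P$ weakly. Suppose that $\Gn\to G$ in $W_1$ along a subsequence, and let $\chi:\R^d\to[0,1]$ be continuous with compact support. Since $p_G$ is bounded away from zero on that support, \eqref{eq:lip} shows that $\chi p_H/p_{\Gn}$ converges uniformly to the bounded continuous function $\chi p_H/p_G$. Hence, along the subsequence,
\[
\int\chi\,\frac{p_H}{p_G}\,dP=\lim\int\chi\,\frac{p_H}{p_{\Gn}}\,dP_n\le1
\]
by \eqref{eq:focn}. Letting $\chi\uparrow1$, monotone convergence shows that $G$ satisfies \eqref{eq:foc}.

Limit points exist by (F1), so \eqref{eq:foc} has a solution $G_\sigma$. By uniqueness it is the only limit point of $(\Gn)$ in the compact space $\PP(\Theta)$. Thus $w_n\to0$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix an outcome for which $w_n\to0$ and \eqref{eq:tuning} holds. Finitely many components are the $h$-clusters for small $h$, so it suffices to treat the case where $S_1,\dots,S_N$ are the $h$-clusters of $S$. Choose $\rho>0$ with
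\begin{equation}\label{eq:sep}
\dist(S_j,S_k)>h+4\rho\qquad\text{for all }j\neq k.
\end{equation}
For each $n$, let $(X_n,X)$ be an optimal coupling, so that $X_n\sim\Gn$, $X\sim G_\sigma$ and $\E|X_n-X|=w_n$. All probabilities and expectations below are taken with the data held fixed. We first locate the level set.

\begin{lemma}\label{lem:level}
For all large $n$, we have $L_n\subset S^\rho$ and $S\subset L_n^\rho$.
\end{lemma}
\begin{proof}
Suppose $\dist(x,S)\ge2\sqrt d\,\delta_n$. If $X_n\in x+[-\delta_n,\delta_n]^d$, then $|X_n-X|\ge\sqrt d\,\delta_n$, because $X\in S$. By Markov's inequality and \eqref{eq:tuning},
\[
\gn(x)\le(2\delta_n)^{-d}\,\frac{w_n}{\sqrt d\,\delta_n}\le t_n .
\]
So $x\notin L_n$. Since $\delta_n\to0$, the first inclusion follows.

For the second, cover $S$ by finitely many open balls $B$ of radius $\rho/2$ centred in $S$. The function $\gn$ is the density of $X_n$ plus an independent uniform point of $[-\delta_n,\delta_n]^d$, and this sum converges in law to $G_\sigma$. By the portmanteau theorem,
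\[
\liminf_{n\to\infty}\int_B\gn\ge G_\sigma(B)>0,
\qquad\text{whereas}\qquad
\int_{B\setminus L_n}\gn\le t_n\operatorname{Leb}(B)\to0 .
\]
Hence for all large $n$ every one of these balls meets $L_n$, which gives $S\subset L_n^\rho$.
\end{proof}

The two inclusions determine the clusters, and with them the Voronoi cells near the support.

\begin{lemma}\label{lem:cells}
For all large $n$, single linkage returns the sets $\Shat_k=L_n\cap S_k^\rho$, up to labelling, and a point of $\Theta\cap S_k^\rho$ belongs to $E_k$ and to no other cell.
\end{lemma}
\begin{proof}
Put $A_k=L_n\cap S_k^\rho$. By \eqref{eq:sep}, the sets $S_k^\rho$ have mutual distances greater than $h+2\rho$. By Lemma~\ref{lem:level}, the sets $A_k$ partition $L_n$ and $S_k\subset A_k^\rho$. In particular they are nonempty.

Given $x,y\in A_k$, choose $s,s'\in S_k$ within distance $\rho$ of $x,y$ respectively, and join $s$ to $s'$ in $S_k$ by steps of length at most $h$. Replace the endpoints by $x$ and $y$, and each intermediate point by a point of $A_k$ within distance $\rho$ of it. This joins $x$ to $y$ in $A_k$ by steps of length at most $h+2\rho$. Thus $A_1,\dots,A_N$ are exactly the $(h+2\rho)$-clusters of $L_n$, and $\Shat_k=A_k$.

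Finally, if $x\in S_k^\rho$ and $j\neq k$, then $\dist(x,A_k)<2\rho<\dist(x,A_j)$.
\end{proof}

It remains to bound the error in each weighted component.

\begin{lemma}\label{lem:bound}
For all large $n$ and every $k$,
\[
\Delta_k:=\bigg\|\int_{E_k}\phi_\sigma(\cdot-\theta)\,d\Gn(\theta)-\int_{S_k}\phi_\sigma(\cdot-\theta)\,dG_\sigma(\theta)\bigg\|_1\le\Big(\frac1\rho+\frac1\sigma\Big)w_n .
\]
\end{lemma}
\begin{proof}
Let $a\in\Theta$ and $b\in S$. By Lemma~\ref{lem:cells}, $\one_{E_k}(a)=\one_{S_k}(b)$ whenever $|a-b|<\rho$, so in all cases $|\one_{E_k}(a)-\one_{S_k}(b)|\le|a-b|/\rho$. The derivative of $\phi_\sigma$ in any unit direction has $L^1$ norm $\sqrt{2/\pi}/\sigma$, so $\|\phi_\sigma(\cdot-a)-\phi_\sigma(\cdot-b)\|_1\le|a-b|/\sigma$. By the triangle inequality,
\[
\big\|\one_{E_k}(a)\,\phi_\sigma(\cdot-a)-\one_{S_k}(b)\,\phi_\sigma(\cdot-b)\big\|_1\le\Big(\frac1\rho+\frac1\sigma\Big)|a-b| .
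\]
Substitute $(a,b)=(X_n,X)$ and take expectations.
\end{proof}

The two functions compared in $\Delta_k$ have integrals $\lhat_{n,k}$ and $\lambda_k$, so $|\lhat_{n,k}-\lambda_k|\le\Delta_k$. In particular $\lhat_{n,k}>0$ for large $n$. Then $\fhat_{n,k}$ is defined, $\Delta_k=\|\lhat_{n,k}\fhat_{n,k}-\lambda_kf_k\|_1$, and
\[
\lambda_k\|\fhat_{n,k}-f_k\|_1\le|\lambda_k-\lhat_{n,k}|+\Delta_k\le2\Delta_k .
\]
This proves the error bound with $C=2(\rho^{-1}+\sigma^{-1})/\min_k\lambda_k$, and hence the convergence.

To see that $C$ can be chosen independently of $h$, let $\xi=\min_{j\neq k}\dist(S_j,S_k)$, so that $\rho<\xi/4$. If $x\in S_k^{\xi/4}$ and $j\neq k$, then $\dist(x,\Shat_k)<\xi/2<\dist(x,\Shat_j)$. Lemma~\ref{lem:bound} therefore holds with $\xi/4$ in place of $\rho$, and we may take $C=2(4/\xi+1/\sigma)/\min_k\lambda_k$, reading $4/\xi$ as zero when $N=1$. \qed

\end{document}
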